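# A Short Analysis of Online Resource Allocation with Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of allocating $m$ units of a resource to two types of agents with unknown expected rewards $r_1>r_2$. Each agent is sampled with probability $p$ in a test period, and the others arrive in adversarial order. Golrezaei, Jaillet, and Zhou (2022) proposed a protection level algorithm and bounded its competitive ratio from below by $1-O(1/(p\sqrt m))$, through a long case analysis of the market sizes. We give a short proof that treats all market sizes at once and uses only first and second moments. It yields the stronger guarantee $1-2/(r_2\sqrt{pm})$ for every $m$ and $p$. It also yields their explicit finite-$m$ bound above their capacity threshold. Below that threshold, we prove their bound when $r_2/r_1\ge 1/2$, disprove it for every smaller ratio, and determine the factor by which it must be corrected. Finally, we show that the optimal loss has order $1/\sqrt{pm}$. The order $1/(p\sqrt m)$ is therefore tight only when $p$ stays bounded away from zero.

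## 1. Introduction

A seller of a new product knows neither how much demand will come nor which customers benefit most. A market test gives noisy information on both. It is natural to treat the resulting estimates as correct and reserve the predicted demand for the group that looks more valuable. The question is then: *how much reward is lost by trusting the test?*

Golrezaei, Jaillet, and Zhou (2022), henceforth GJZ, formalized this question and analyzed this policy. Their main result has two forms. GJZ Theorem 1 is an explicit lower bound on the competitive ratio, with one branch for capacities $m$ above a threshold $m_1$ and another for $m<m_1$. GJZ Proposition 2 is the asymptotic form $1-\Theta(1/(p\sqrt m))$. The proof uses twelve lemmas. It divides the possible market sizes into three regions, subdivides two of them, and conditions on several further events.

This paper replaces that argument by three short lemmas. Two of GJZ's assertions cannot be proved as stated, because they are false. One is the branch $m<m_1$ when $r_2/r_1<1/2$. The other is the tightness of the order $1/(p\sqrt m)$ when $p\to0$. We disprove these two, prove sharp replacements, and prove the rest of the main result in full.

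### 1.1. Our Contributions

**One argument for all market sizes.** We bound the loss by a single expression that is valid for every sample and every arrival order (Lemma 1). Two observations then remove the case analysis.

- After truncation at $m$, the error in the demand forecast has second moment at most $m/p$, however large the market is (Lemma 2).
- A type with few samples may be ranked wrongly, but it also tends to have few arrivals. Indeed, if it has $s$ samples and $n$ arrivals, then $\mathbb E[n/(s+1)]\le(1-p)/p$ for every market size (Lemma 3).

Adding these errors gives a competitive ratio of at least $1-2/(r_2\sqrt{pm})$ (Theorem 1). This bound does not deteriorate as $r_1-r_2\to0$.

**The explicit finite-capacity bound.** The same three lemmas, with closer attention to constants, give the branch $m\ge m_1$ of GJZ Theorem 1 (Theorem 2). The branch $m<m_1$ holds after multiplication by $2r_2/r_1$, and this factor is best possible whenever it is less than one (Proposition 1).

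**The optimal dependence on $p$.** Comparing two market sizes shows that every algorithm loses $\Omega(1/\sqrt{pm})$ once $pm\ge16$ (Theorem 3). So GJZ's conclusion that their algorithm has the optimal order of loss is correct, and it holds whenever $pm\to\infty$.

### 1.2. Other Related Works

**Protection levels.** Protection levels go back to Littlewood (1972). Ball and Queyranne (2009) showed that with known rewards and no sample, the best competitive ratio is $1/(2-r_2/r_1)$. The model and algorithm studied here are those of GJZ. We also use their distinction between over-protection, under-protection and protection of the wrong type, and their hard instances, in which many low-reward agents arrive first. We know of no other proof of their theorem.

**Online decision-making with samples.** Adversarial inputs with a random sample were studied by Kaplan, Naori, and Raz (2020, 2022) and by Correa et al. (2021). Ghuge, Singla, and Wang (2025) and Feng, Jiang, and Wang (2026) treat multi-resource allocation with one sample per request distribution.

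The closest later work is by Faw, Singla, and Wang (2026). Specialized to one resource, their algorithm is $(1-O(\epsilon))$-competitive with a $p$-sample when the capacity is $\Omega(p^{-1}\epsilon^{-2}\log(1/\epsilon))$. They also give nearly matching lower bounds for their general problem. The scale $1/\sqrt{pm}$ thus already appears in their work, up to a logarithm. Their algorithm is different and sees the value of a request before deciding, so their results do not imply the bounds proved here.

**Probabilistic tools.** We use the inequalities of Markov, Jensen, Cauchy–Schwarz and Cantelli. The binomial identity in Lemma 3 is classical; see Chao and Strawderman (1972). Theorem 3 uses the two-point method of Le Cam (1973). No result of GJZ is used in our proofs.

## 2. Model

There are $m\ge2$ units of a divisible resource and two types of unit-demand agents. A unit given to type $i$ has expected reward $r_i$, where $0<r_2<r_1<1$. The decision-maker knows $m$ and the sampling probability $p\in(0,1)$, but neither the rewards nor their order. We write
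$$q=1-p,\qquad \Delta=r_1-r_2,\qquad \alpha=\frac{r_2}{r_1},\qquad B=\frac{\Delta}{r_2}=\frac1\alpha-1,$$
and $z^{\pm}=\max\{\pm z,0\}$.

### 2.1. Test Period and Sample Information

An adversary chooses the market sizes $N_1$ and $N_2$ of the two types ($h$ and $\ell$ in GJZ). Each agent is sampled independently with probability $p$, so type $i$ has $s_i\sim\mathrm{Bin}(N_i,p)$ samples. Each sampled agent of type $i$ reveals an independent $\mathrm{Ber}(r_i)$ reward. The counts $\mathbf s=(s_1,s_2)$ and these rewards form the sample information $\boldsymbol\psi$. The test consumes none of the $m$ units.

### 2.2. Online Allocation Period

The remaining $n_i=N_i-s_i$ agents of each type arrive in an adversarial order $I$. On seeing an agent's type, the decision-maker irrevocably gives that agent an amount in $[0,1]$. She does not know how many agents are still to come.

### 2.3. Performance Measure

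Let $\mathrm{REW}_A(I,\boldsymbol\psi)=r_1a_1+r_2a_2$, where $a_i$ is the total amount that algorithm $A$ gives to type $i$. Let $\mathrm{OPT}(I)$ be the largest value of this quantity achievable offline. The competitive ratio is
$$\mathrm{CR}_A=\inf_{N_1,N_2}\ \mathbb E_{\boldsymbol\psi}\left[\inf_I\frac{\mathbb E[\mathrm{REW}_A(I,\boldsymbol\psi)]}{\mathrm{OPT}(I)}\right].$$
The inner expectation is over the randomness of $A$, and $0/0$ is read as $1$.

## 3. The Protection Level Algorithm with Samples

Define the demand forecast $\hat n_i=qs_i/p$ and the protection level $x_i=\min\{m,\hat n_i\}$.

> **Algorithm 1 (GJZ).**
> 1. If $s_i>0$, let $\hat r_i$ be the mean sampled reward of type $i$. Otherwise, draw $\hat r_i$ independently and uniformly from $[0,1]$.
> 2. Protect type $i=1$ if $\hat r_1>\hat r_2$, and type $i=2$ otherwise.
> 3. Serve each arrival as fully as the remaining capacity allows, subject to giving at most $m-x_i$ units in total to the unprotected type.

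We write $\mathrm{CR}$ for the competitive ratio of Algorithm 1, and $\mathcal G=\{\hat r_1>\hat r_2\}$ for the event that it protects the right type.

### 3.1. Competitive Ratio of Algorithm 1

Fix arbitrary market sizes. Demand beyond $m$ is irrelevant, so we truncate it and set
$$u_i=\min\{m,n_i\},\qquad \mu_i=\min\{m,qN_i\},\qquad d_i=x_i-u_i .$$
The algorithm can lose reward by leaving capacity idle or by turning away type 1 agents. These two amounts are controlled by
$$(w,y)=\begin{cases}\big(d_1^+,\ d_1^-\big)&\text{on }\mathcal G,\\[2pt] \big(d_2^+,\ \min\{u_1,\,u_2+d_2^+\}\big)&\text{on }\mathcal G^{\mathsf C}.\end{cases}$$
Note that $0\le w\le m$ and $0\le y\le u_1$. For $b\ge0$, define
$$L(b)=\frac{w+by}{m+bu_1}\in[0,1].$$
The statements of this subsection are proved in Appendix A.

**Lemma 1 (Loss under Any Order).** *For every realization and every arrival order, Algorithm 1 satisfies $\mathrm{REW}/\mathrm{OPT}\ge1-L(B)$. Hence $\mathrm{CR}\ge1-\sup_{N_1,N_2}\mathbb E[L(B)]$.*

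The next lemma bounds the forecast error. A large market makes $\hat n_i-n_i$ noisy, but truncation shrinks this error by the factor $\mu_i/(qN_i)$, which more than compensates.

**Lemma 2 (Demand Error).** *For $i\in\{1,2\}$, the number $\mu_i$ lies between $x_i$ and $u_i$, and*
$$\mathbb E[d_i^{\pm}]\le\tfrac12\sqrt{\mu_i/p},\qquad \mathbb E[d_i(\mu_i-u_i)]\le\mu_i .$$

The last lemma bounds the probability of a wrong ranking, weighted by the number of agents it can affect.

**Lemma 3 (Ranking Error).** *Let $c=\frac1{4\Delta^2}+\frac15$ and $f(s)=\min\{1,\frac c{s+1}\}$. Then*
$$\Pr(\mathcal G^{\mathsf C}\mid\mathbf s)\le f(s_1)+f(s_2).$$
*Moreover, each of $\mathbb E[n_if(s_i)]$, $\mathbb E[\hat n_if(s_i)]$ and $qN_i\,\mathbb E[f(s_i)]$ is at most $cq/p$.*

Replacing the denominator of $L(B)$ by $m$ and adding the errors gives part (a) of the following theorem.

**Theorem 1 (Competitive Ratio for Every Capacity).** *For all $m\ge2$ and $p\in(0,1)$,*
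$$\text{(a)}\quad \mathrm{CR}\ge1-\frac{1+r_1}{r_2\sqrt{pm}},\qquad\qquad \text{(b)}\quad \mathrm{CR}\ge\alpha\Big(1-\frac1{\sqrt{pm}}\Big).$$

### 3.2. The Explicit Finite-Capacity Bound

We first recall the statement of GJZ Theorem 1. Its threshold $m_1$ is the infimum of all $z\ge p^{-4}$ with $p\sqrt z-z^{1/4}>4/\Delta^2$. The left side increases on this range, so $m\ge m_1$ implies
$$p\sqrt m\ \ge\ \frac4{\Delta^2}+m^{1/4}.\tag{1}$$
The asserted lower bound on $\mathrm{CR}$ is
$$\min\{\mathrm{CR}_1,\mathrm{CR}_2,\overline{\mathrm{CR}_3}\}\ \text{ if }m\ge m_1,\qquad S:=\min\{\mathrm{CR}_1,\mathrm{CR}_2,\underline{\mathrm{CR}_3}\}\ \text{ if }m<m_1,$$
where
$$
\begin{aligned}
\mathrm{CR}_1&=\min\Big\{\Big(1-\tfrac q{p\sqrt m}\Big)^+,\ \tfrac{\sqrt m}{\sqrt m+B}\Big\},\\
\mathrm{CR}_2&=\min\Big\{\big(1-\tfrac1{\sqrt m}\big)\big(1-\tfrac1m\big),\ \tfrac{h_1}m\Big\},\\
\overline{\mathrm{CR}_3}&=\big(1-\tfrac1m\big)^2\Big(1-\tfrac1{(p\sqrt m-m^{1/4})^2}\Big)^2W,\\
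\underline{\mathrm{CR}_3}&=V\min\Big\{W',\ \tfrac12W'+\tfrac12\min\big\{(1-\ell_0^{-2})\alpha,\ 1-\tfrac{q\ell_1}{pm}\big\}\Big\}.
\end{aligned}
$$
Here $V=1-2q^{\sqrt m}$, $W=\min\{1-1/\sqrt m,\,h_1/m\}$ and $W'=(1-m^{-2})W$. Further,
$$h_1=qh_0-\sqrt{pqh_0}-\frac{\beta}{\sqrt{h_0}},\qquad \ell_1=p\ell_0+\sqrt{pq\ell_0}+\frac\beta{\sqrt m},\qquad \beta=0.4215\,\frac{p^2+q^2}{pq},$$
where $q\ell_0-\sqrt{\ell_0}=m$ and $ph_0+\sqrt{h_0}=p(m-\sqrt m)/q$.

**Remark 1.** GJZ print $h_0$ as the smallest $z\ge0$ with $pz+\sqrt z\le p(m-\sqrt m)/q$. That value is $0$, which leaves $h_1$ undefined, so we have taken the largest. Their text also gives a slightly different closed form. Our results cover both readings, since we use only that $qh_0/m\to1$ for fixed $p$.

**Theorem 2 (The Branch $m\ge m_1$).** *If (1) holds, then*
$$\mathrm{CR}\ \ge\ \min\Big\{1-\frac q{p\sqrt m},\ \ \frac{\sqrt m}{\sqrt m+B},\ \ 1-\frac1{\sqrt m}\Big\}\ \ge\ \min\{\mathrm{CR}_1,\mathrm{CR}_2,\overline{\mathrm{CR}_3}\}.$$

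The second inequality is immediate. Under (1), the minimum of the first two terms is $\mathrm{CR}_1$, and the third term exceeds $\mathrm{CR}_2$. In particular, the terms $h_1/m$ and $\overline{\mathrm{CR}_3}$ can be dropped from GJZ's bound. The first inequality is proved in Appendix B, by repeating the proof of Theorem 1 while keeping the denominator of $L(b)$.

The other branch is settled by Theorem 1(b) and one family of instances; see Appendix C.

**Proposition 1 (The Branch $m<m_1$).**

*(a) For all parameters, $\mathrm{CR}\ge2\alpha S$. In particular, $\mathrm{CR}\ge S$ whenever $\alpha\ge1/2$.*

*(b) For every $p\in(0,1)$, $\alpha<1/2$ and $\epsilon>0$, there are rewards with ratio $\alpha$ and a capacity $m<m_1$ such that $S>1/2-\epsilon$ and $\mathrm{CR}<\alpha+\epsilon$.*

The proof of GJZ Lemma 8 takes $\mathcal G$ to have probability at least $1/2$ once both types have been sampled. This fails when rewards are rare, and part (b) exploits that failure.

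### 3.3. Asymptotic Competitive Ratio of Algorithm 1

Since $\sqrt{pm}\ge p\sqrt m$, Theorem 1(a) contains GJZ's asymptotic guarantee. Together with Theorem 3 below, it gives the exact order.

**Proposition 2 (Asymptotic Competitive Ratio).** *Fix $r_1$ and $r_2$. Then $\mathrm{CR}\ge1-O(1/(p\sqrt m))$, uniformly in $p$. If $pm\to\infty$, then $\mathrm{CR}=1-\Theta(1/\sqrt{pm})$.*

For $p$ bounded away from zero, this is the two-sided estimate $1-\Theta(1/(p\sqrt m))$ of GJZ. For $p\to0$, the loss is of strictly smaller order than $1/(p\sqrt m)$.

## 4. Upper Bound for Deterministic and Randomized Algorithms

**Theorem 3 (Upper Bound).** *If $pm\ge16$, then every deterministic or randomized algorithm $A$, even one that knows $r_1$ and $r_2$, satisfies*
$$\mathrm{CR}_A\le1-\frac{\min\{\alpha,1-\alpha\}}{64\sqrt{pm}}.$$

The proof, in Appendix D, uses two type 1 market sizes whose difference has order $\sqrt{m/p}$. The sample cannot reliably distinguish them, yet they call for different protection levels.

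For $p$ bounded away from zero, Theorem 3 recovers GJZ Theorems 2 and 3. Those theorems assert a loss of $\Omega(1/(p\sqrt m))$ for every $p=\omega(1/\sqrt m)$, which Theorem 1(a) rules out when $p\to0$. For example, at $p=m^{-1/4}$ the optimal loss has order $m^{-3/8}$ rather than $m^{-1/4}$.

## 5. Concluding Remarks and Future Directions

The loss of Algorithm 1 is governed by a truncated forecast error and a demand-weighted ranking error. Both have bounds that do not depend on the market sizes, so the market sizes need not be split into regions. Lemma 2 concerns a single type and Lemma 3 a single pair of types. They may therefore also help in analyzing the nested policy that GJZ propose for more than two types. It would also be interesting to determine the optimal dependence of the loss on $r_1$ and $r_2$.

## Appendix A. Proofs of the Statements in Section 3.1

### A.1. Proof of Lemma 1

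If every agent is fully served, the ratio is $1$. Otherwise, we claim that
$$a_1+a_2\ge m-w\qquad\text{and}\qquad a_1\ge u_1-y .$$

The first inequality is clear if capacity runs out. If it does not, the protected type $i$ is fully served, so $a_i=u_i$. The other type must then have reached its limit $m-x_i$. Hence $a_1+a_2=m-d_i\ge m-w$.

The second inequality is clear if type 1 is fully served, so suppose it is not. On $\mathcal G$, capacity has run out, and $a_1=m-a_2\ge x_1\ge u_1-d_1^-$. On $\mathcal G^{\mathsf C}$, either $a_1=m-x_2$ or $a_1=m-a_2\ge m-u_2$. In both cases $a_1\ge u_1-(u_2+d_2^+)$, and also $a_1\ge0$. This proves the claim.

Finally, $\mathrm{REW}=r_2(a_1+a_2+Ba_1)$ and $\mathrm{OPT}\le r_2(m+Bu_1)$. Dividing gives the lemma. ∎

### A.2. Proof of Lemma 2

We drop the index $i$ and assume $N>0$, since the case $N=0$ is trivial. The variable $D=s/p-N$ has mean $0$ and variance $qN/p$, and
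$$\hat n-qN=qD,\qquad qN-n=pD .$$
The map $z\mapsto\min\{m,z\}$ is concave, nondecreasing and zero at $0$. So on $[0,\infty)$, each of its chords with one end at $qN$ has slope in $[0,\mu/(qN)]$.

Put $e=\mu D/(qN)$. Then $x-\mu$ lies between $0$ and $qe$, and $\mu-u$ lies between $0$ and $pe$. Hence $\mu$ lies between $x$ and $u$, and $d$ lies between $0$ and $e$. Since $\mathbb E[e]=0$ and $\mathbb E[e^2]=\mu^2/(pqN)\le\mu/p$,
$$\mathbb E[d^\pm]\le\mathbb E[e^\pm]=\tfrac12\mathbb E|e|\le\tfrac12\sqrt{\mu/p},\qquad \mathbb E[d(\mu-u)]\le p\,\mathbb E[e^2]\le\mu.\qquad∎$$

### A.3. Proof of Lemma 3

Condition on $\mathbf s$. Since probabilities are at most $1$, it suffices to bound the probability of $\mathcal G^{\mathsf C}$ by $\sum_i c/(s_i+1)$.

Suppose $s_1,s_2\ge1$. Cantelli's inequality states that $\Pr(X\le0)\le v/(v+\Delta^2)$ if $X$ has mean $\Delta>0$ and variance at most $v$. Taking $X=\hat r_1-\hat r_2$ and $v=\frac1{4s_1}+\frac1{4s_2}$ gives
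$$\Pr(\mathcal G^{\mathsf C}\mid\mathbf s)\le\sum_i\frac1{1+4\Delta^2s_i}\le\sum_i\frac c{s_i+1}.$$
The last step holds because, for $s\ge1$,
$$c(1+4\Delta^2s)\ge s+\tfrac15+\tfrac1{4\Delta^2}+\tfrac{4\Delta^2}5\ge s+\tfrac15+\tfrac2{\sqrt5}>s+1 .$$
If exactly one $s_i$ is zero, the probability is $r_2$ or $1-r_1$, and both are at most $1-\Delta\le\frac1{4\Delta}\le c$. If both are zero, the probability is $\frac12\le2c$.

For the second statement, drop the index $i$. The identity $\binom Nj\frac{N-j}{j+1}=\binom N{j+1}$ gives
$$\mathbb E\Big[\frac n{s+1}\Big]=\frac qp\sum_{j=0}^{N-1}\Pr(s=j+1)\le\frac qp .$$
Also, $\hat n/(s+1)\le q/p$ always. These give the first two bounds, and the third follows from $qN=qn+p\hat n$. ∎

### A.4. Proof of Theorem 1

(a) Let $M=\min\{u_1,u_2\}\mathbf 1(\mathcal G^{\mathsf C})$. By the definition of $(w,y)$,
$$mL(B)\le d_1^++Bd_1^-+(1+B)d_2^++BM .$$
Lemma 3 gives $\mathbb E[M]\le\sum_i\mathbb E[n_if(s_i)]\le2c/p\le1/(\Delta^2p)$, and trivially $\mathbb E[M]\le m$. The geometric mean of these two bounds is $\sqrt{m/p}/\Delta$. With Lemma 2, we obtain
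$$\mathbb E[L(B)]\le\frac{1+B+B/\Delta}{\sqrt{pm}}=\frac{r_1+1}{r_2\sqrt{pm}} .$$

(b) Since $y\le u_1\le m$, we have $1-L(B)\ge\frac{m-w}{(1+B)m}=\alpha(1-w/m)$. By Lemma 2, $\mathbb E[w]\le\mathbb E[d_1^++d_2^+]\le\sqrt{m/p}$.

Both parts now follow from Lemma 1. ∎

## Appendix B. Proof of Theorem 2

Put $t=\sqrt m$, $k=\max\{1,q/p\}$ and $K=1.2k$. By Lemma 1, it suffices to show that
$$\mathbb E[L(B)]\le\max\Big\{\frac kt,\ \frac B{t+B}\Big\}.$$
Condition (1) gives $t-\sqrt t>4$, so $\sqrt t>2.5$. Substituting this back into (1) and using $\Delta<1$,
$$pt>\frac4{\Delta^2}+2.5>\max\{6.5,\ 14c\}.\tag{2}$$
Parts 1–3 prove that
$$\mathbb E[L(b)]\le k/t\qquad\text{for all }b\in[0,K].\tag{3}$$
This settles the case $B\le K$, and Part 4 treats $B>K$.

*Part 1: the right type is protected.* On $\mathcal G$, $L(b)$ equals $H:=(d_1^++bd_1^-)/(m+bu_1)$. For every realization,
$$H\le\frac{d_1^++bd_1^-}{m+b\mu_1}+\frac{b\,d_1(\mu_1-u_1)}{m(m+b\mu_1)} .$$
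Indeed, if $d_1\le0$, then $u_1\ge\mu_1$ and the last term is nonnegative. If $d_1>0$, then $u_1\le\mu_1$ and $\frac1{m+bu_1}-\frac1{m+b\mu_1}\le\frac{b(\mu_1-u_1)}{m(m+b\mu_1)}$. Lemma 2 therefore gives
$$\mathbb E[H]\le\frac{(1+b)\sqrt{\mu_1/p}}{2(m+b\mu_1)}+\frac{b\mu_1}{m(m+b\mu_1)}\le\Gamma:=\frac{1+K}{4\sqrt{Kpm}}+\frac K{(1+K)m}.$$
For the last step, both terms are nondecreasing in $b$ because $\mu_1\le m$. At $b=K$, use $m+K\mu_1\ge2\sqrt{Km\mu_1}$ in the first term and $\mu_1\le m$ in the second.

*Part 2: the wrong type is protected.* On $\mathcal G^{\mathsf C}$,
$$mL(b)\le w+Ky\le\min\big\{d_2^++Kn_1,\ \ (1+K)\hat n_2+Kn_2\big\}.$$
Apply Lemma 3, pairing $f(s_1)$ with the first expression and $f(s_2)$ with the second. Write $\pi=\mathbb E[f(s_1)]\in[0,1]$ and $\eta=cq/(pm)$. The variable $d_2^+$ is independent of $s_1$, and $\mathbb E[d_2^+]/m\le1/(2\sqrt{pm})\le\Gamma$. Hence
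$$\mathbb E[L(b)]\le\mathbb E[H]+\pi\Gamma+(1+3K)\eta .$$
By Part 1, $\mathbb E[H]+\pi\Gamma\le\Gamma+\pi\,\mathbb E[H]$. Moreover, $\mathbb E[H]\le\mathbb E[\hat n_1+Kn_1]/m=(1+K)qN_1/m$, so Lemma 3 gives $\pi\,\mathbb E[H]\le(1+K)\eta$. Altogether,
$$\mathbb E[L(b)]\le\Gamma+(2+4K)\eta .$$

*Part 3: the constants.* Let $\theta=pk=\max\{p,q\}\in[\frac12,1]$. Using $2.2\le1+K\le2.2k$ and $2+4K\le6.8k$, and then (2),
$$
\begin{aligned}
\frac tk\,\mathbb E[L(b)]&\le\frac{2.2}{4\sqrt{1.2\,\theta}}+\frac{1.2}{2.2\,t}+\frac{6.8\,cq}{pt}\\
&\le\frac{0.503}{\sqrt\theta}+0.084\,p+0.486\,q\ \le\ \frac{0.503}{\sqrt\theta}+0.084+0.402\,\theta .
\end{aligned}
$$
The last expression is convex in $\theta$. It is below $0.997$ at $\theta=\frac12$ and equals $0.989$ at $\theta=1$. This proves (3).

*Part 4: the case $B>K$.* Let $\lambda=B/K>1$. We have $L(b)=P_b/(P_b+Q_b)$, where $P_b=w+by$ and $Q_b=m-w+b(u_1-y)$. Since $P_B\le\lambda P_K$ and $Q_B\ge Q_K\ge0$,
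$$L(B)\le g(L(K)),\qquad\text{where } g(z)=\frac{\lambda z}{1+(\lambda-1)z}.$$
The function $g$ is increasing and concave on $[0,1]$. By (2), $t>6/p\ge6k$, so (3) gives $\mathbb E[L(K)]\le k/t\le K/(t+K)$. By Jensen's inequality,
$$\mathbb E[L(B)]\le g\Big(\frac K{t+K}\Big)=\frac B{t+B}.\qquad∎$$

## Appendix C. Proof of Proposition 1

(a) We may assume $S>0$. Then $\mathrm{CR}_1>0$, so $p\sqrt m>q$. Thus $q^{-\sqrt m}=(1+p/q)^{\sqrt m}\ge1+p\sqrt m/q>2$, and $0<V<1$.

Since $q\ell_0\ge m$, we have $q\ell_1/(pm)\ge1+q/\sqrt{pm}$. Also $W'\le1-1/\sqrt m$. Using $\sqrt p+q\ge1$,
$$0<2S\le2\,\underline{\mathrm{CR}_3}\le1-\frac1{\sqrt m}-\frac q{\sqrt{pm}}\le1-\frac1{\sqrt{pm}} .$$
Theorem 1(b) now gives $\mathrm{CR}\ge2\alpha S$.

(b) The number $S$ depends on the rewards only through $\alpha$. As $m\to\infty$ with $p$ and $\alpha$ fixed, each of $\mathrm{CR}_1$, $\mathrm{CR}_2$, $V$, $W'$ and $q\ell_1/(pm)$ tends to $1$. Hence $S\to1/2$, and we fix $m$ with $S>1/2-\epsilon$.

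Take $N_1=N_2=N$, $r_1=N^{-2}$ and $r_2=\alpha N^{-2}$, and let $N\to\infty$. Then $m_1\ge(2/\Delta)^4\to\infty$, so eventually $m<m_1$. The probability that some sampled type 1 agent has reward $1$ is at most $1/N$. So with probability tending to one,
$$s_1\ge1,\qquad \hat r_1=0\le\hat r_2,\qquad x_2=m,\qquad n_1\ge m .$$
On this event the algorithm serves only type 2 agents and earns at most $r_2m$, while $\mathrm{OPT}=r_1m$. Thus $\mathrm{CR}\le\alpha+o(1)$. ∎

## Appendix D. Proof of Theorem 3

Choose $N_2$ so large that the event $\mathcal E=\{n_2\ge m\}$ has probability at least $4/7$. Let all type 2 agents arrive first, and let $z$ be the capacity that remains after them.

On $\mathcal E$, we have $\mathrm{OPT}=r_2m+\Delta u_1\le r_1m$ and $\mathrm{REW}\le r_2(m-z)+r_1\min\{z,u_1\}$. Therefore
$$1-\frac{\mathrm{REW}}{\mathrm{OPT}}\ \ge\ \frac{r_2(z-u_1)^++\Delta(u_1-z)^+}{r_1m}\ \ge\ \min\{\alpha,1-\alpha\}\,\frac{|z-u_1|}m .\tag{4}$$
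Given $\mathcal E$ and $s_1$, the law of $z$ does not depend on $N_1$. Also, $\mathcal E$ is independent of $s_1$.

We compare $N_1=h$ with $N_1=h+\delta$, where
$$h=\Big\lfloor\frac m{4q}\Big\rfloor,\qquad \delta=\Big\lfloor\tfrac14\sqrt{m/p}\Big\rfloor .$$
Since $pm\ge16$, we have $\frac18\sqrt{m/p}\le\delta\le m/16$.

Let $\nu_j$ be the probability mass function of $\mathrm{Bin}(j,p)$. Then $\nu_{j-1}(s)/\nu_j(s)=(j-s)/(jq)$ for $0\le s\le j$. So for $j>h$, the total variation distance between $\nu_{j-1}$ and $\nu_j$ is
$$\frac12\,\mathbb E_{s\sim\nu_j}\Big|\frac{j-s}{jq}-1\Big|\le\frac12\sqrt{\frac p{jq}}\le\sqrt{\frac pm}.$$
Summing over $h<j\le h+\delta$, the distance between $\nu_h$ and $\nu_{h+\delta}$ is at most $1/4$. When $N_1=h+\delta$, Markov's inequality gives $\Pr(n_1>m)\le q(h+\delta)/m\le5/16$. Hence
$$\sum_{s\ge h+\delta-m}\min\{\nu_h(s),\nu_{h+\delta}(s)\}\ \ge\ 1-\frac14-\frac5{16}=\frac7{16}.$$

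For each $s$ that contributes to this sum, the values of $u_1$ in the two markets are $h-s$ and $h+\delta-s$. Their distances from any $z$ add up to at least $\delta$. So in one of the two markets $\mathbb E\big[|z-u_1|\bigm|\mathcal E\big]\ge7\delta/32$, and in that market
$$\mathbb E\big[|z-u_1|\,\mathbf 1(\mathcal E)\big]\ge\frac\delta8\ge\frac1{64}\sqrt{\frac mp}.$$
The loss is nonnegative outside $\mathcal E$, so taking expectations in (4) completes the proof. ∎
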